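# Density Level Set Clustering in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-based clusters are defined relative to a reference measure, and function spaces carry no analogue of the Lebesgue measure. We show that the DBSCAN hierarchy nevertheless has a canonical limit. Suppose that the data lie in a separable Banach space and have a continuous density of moderate growth with respect to some unknown Gaussian measure. Then the algorithm, which only sees pairwise distances, recovers the cluster tree of the generalized density defined by small ball probabilities. We determine exactly which numbers $k$ of neighbors make this work for all such distributions. The level sets are recovered if and only if $\log(n/k)=o(\log n)$, and this is already necessary for Brownian motion. The cluster tree is recovered if and only if $\log(n/k)=o((\log n)^{1/3})$.

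**Keywords:** Clustering, Density Level Sets, Functional Data, Gaussian Measures

## 1. Introduction

Following Hartigan (1975), the clusters of a distribution $P$ are often taken to be the connected components of the level sets of its density. This presupposes a reference measure. Steinwart (2011) showed how to estimate the first split of the resulting cluster tree on a compact metric space, provided that the reference measure is known and admits uniform partitions of some finite dimension. He closed by asking whether densities can be replaced by generalized densities in the sense of Rinaldo and Wasserman (2010), which are defined by the probabilities of small balls. We study this question for data such as random curves, where no natural reference measure exists.

Two lines of work approach this situation. The first analyzes level set methods as their width tends to zero. In $\mathbb R^d$ these methods are well understood, see Chaudhuri and Dasgupta (2010); Sriperumbudur and Steinwart (2012); Steinwart (2015); Wang et al. (2019); Steinwart et al. (2023). Manifolds and singular measures are treated by Rinaldo and Wasserman (2010); Balakrishnan et al. (2013); Jiang (2017); Chen (2019). All of these results need a finite dimension. In terms of the number $k$ of neighbors in a ball, the classical requirement is
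$$k/\log n\to\infty,\qquad k/n\to0. \tag{1}$$

The second line studies substitutes for the density of a random curve. Gasser et al. (1998) and Ferraty et al. (2012) start from a factorization of small ball probabilities, and Delaigle and Hall (2010) use principal components. Ciollaro et al. (2016) estimate the modal clusters of a smoothed pseudo-density, so that their target depends on a bandwidth. Kent et al. (2013) apply nearest neighbor level set trees to curves in practice. At the population level, limits of small ball ratios are given by Onsager–Machlup functionals, and their modes are studied by Dashti et al. (2013) and Lambley (2023). To our knowledge, it has remained open whether the trees computed by level set methods converge in infinite dimensions as the width tends to zero.

We answer this for continuous densities of moderate growth with respect to an arbitrary, unknown Gaussian measure on a separable Banach space. We use the DBSCAN hierarchy in the form of Wang et al. (2019), with the smallest $k$-nearest neighbor radius as its width. Among the sequences satisfying (1), there are two sharp thresholds.

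- The level sets are recovered for all these distributions if and only if $k=n^{1-o(1)}$ (Theorem 7). For $k\le n^{1-c}$, the estimated level sets can miss the mode of Brownian motion.
- The cluster tree is recovered for all these distributions if and only if $k=n\exp(-o((\log n)^{1/3}))$ (Theorem 8).

In particular, $k=\lceil n/\log n\rceil$ works for every norm and every covariance. No assumption on the decay of small ball probabilities, the thickness of the level sets, or the number of clusters is needed.

The main difficulty is that the algorithm centers its balls at sample points. In infinite dimensions, the generalized density vanishes at almost every sample point. The neighbor counts are then dominated by a few unusually smooth observations, which are hubs in the sense of Radovanović et al. (2010). Using Ehrhard's inequality, we show that for large $k$ the best hubs are nearly tied, and numerous enough to connect the clusters.

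Section 2 introduces the level sets and our notion of consistency. Section 3 presents the algorithm and the main results, which are discussed in Section 4. The proofs are given in the appendices.

## 2. Preliminaries: Gaussian measures, level sets, and cluster trees

Throughout, $X\ne\{0\}$ is a separable Banach space, $B(x,r)$ is a closed ball, and $T_\delta(A):=\{x:d(x,A)\le\delta\}$, with $T_\delta(\emptyset):=\emptyset$. We write "whp" for "with probability tending to one as $n\to\infty$".

### 2.1. Gaussian measures

Let $\gamma$ be a centered Gaussian measure with support $X$. Its Cameron–Martin space $H$ is dense in $X$, and the balls $H_R:=\{z\in H:|z|_H\le R\}$ are compact in $X$. We put $I(z):=|z|_H^2/2$ on $H$ and $I:=\infty$ elsewhere. Each $\varphi\in X^*$ is represented on $H$ by some $z_\varphi\in H$. We have $|z_\varphi|_H^2=\int\varphi^2d\gamma$, and the elements $z_\varphi$ are dense in $H$. For these facts and the first three below, see Bogachev (1998).

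**(G1)** *Cameron–Martin formula.* For Borel sets $A$, we have $\gamma(A-z_\varphi)=\int_A\exp(\varphi-I(z_\varphi))\,d\gamma$.

**(G2)** *Log-concavity.* If $A,B,C$ are Borel sets, $\lambda\in(0,1)$, and $(1-\lambda)A+\lambda B\subset C$, then $\gamma(C)\ge\gamma(A)^{1-\lambda}\gamma(B)^\lambda$.

**(G3)** *Ehrhard (1983).* If, in addition, $A$ and $B$ are convex and of positive measure, then
$$\Phi^{-1}(\gamma(C))\ge(1-\lambda)\Phi^{-1}(\gamma(A))+\lambda\Phi^{-1}(\gamma(B)),$$
where $\Phi$ is the standard normal distribution function.

**(G4)** *Royen (2014).* For closed convex symmetric sets, $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$. This passes from $\mathbb R^d$ to $X$, since such sets are countable intersections of symmetric slabs.

We write $f_r(x):=\gamma(B(x,r))\in(0,1)$. By (G2), this function is log-concave in $(r,x)$, and hence continuous in $r$ and in $x$. Its upper level sets in $x$ are closed, convex, and symmetric, and $f_r\le f_r(0)\to0$ for $r\to0$. By (G3), $\Phi^{-1}\circ f_r$ is concave.

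### 2.2. Level sets without a reference measure

**Definition 1** *A distribution $P$ on $X$ is of Gaussian type if $P=h\gamma$ for some $\gamma$ as above and some continuous $h:X\to[0,\infty)$ with $\sup_xh(x)e^{-\kappa\|x\|^2}<\infty$ for all $\kappa>0$. We then define*
$$g:=he^{-I},\qquad g^*:=\sup g,\qquad M_\rho:=\{g\ge\rho g^*\},\quad\rho\in(0,1].$$

The growth condition is that of Lambley (2023). Examples include finite mixtures of the measures $\gamma(\,\cdot-z_\varphi)$. By Girsanov's theorem, they also include the laws of the diffusions $dx_s=\nabla V(x_s)\,ds+dW_s$, $x_0=0$, under the supremum norm, if $V\in C^2$ has bounded first and second derivatives.

In $\mathbb R^d$, every continuous Lebesgue density bounded by some $Ce^{-c\|x\|^2}$ is covered, and $g$ is proportional to it. The next lemma shows that, in general, $M_\rho$ depends only on $P$ and the norm. We write $p_r(x):=P(B(x,r))$.

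**Lemma 2** *Let $P$ be of Gaussian type. Then:*

*i) For all $x,y\in X$ with $g(y)>0$, we have $p_r(x)/p_r(y)\to g(x)/g(y)$ for $r\to0$.*

*ii) We have $0<g^*<\infty$, and all $M_\rho$ are non-empty and compact.*

*iii) For every $\varepsilon>0$ there is an $\eta>0$ such that, for all $\rho\in[2\varepsilon,1]$, any two points of $M_\rho$ at distance at most $\eta$ lie in the same connected component of $M_{\rho-\varepsilon}$.*

In infinite dimensions we have $P(M_\rho)=0$. The level sets consist of the smooth shapes around which the observations concentrate, and we therefore compare sets by distance rather than by measure.

### 2.3. Connectivity and cluster trees

Let $\mathcal C(A)$ be the set of connected components of $A$. Two points are $\tau$-connected in $A$ if they are joined by a finite chain in $A$ with steps of length at most $\tau$. We write $\mathcal C_\tau(A)$ for the resulting classes.

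The following definition combines the component relating maps of Steinwart (2011) with the interleavings of Morozov et al. (2013). It plays the role that merge distortion (Eldridge et al., 2015) plays in $\mathbb R^d$.

**Definition 3** *Let $(\hat M_\rho)_{\rho\in(0,1]}$ be a decreasing family of finite sets. The tree $(\mathcal C_\tau(\hat M_\rho))_\rho$ is $(\varepsilon,\delta)$-accurate if there are maps*
$$\zeta_\rho:\mathcal C(M_\rho)\to\mathcal C_\tau(\hat M_{\rho-\varepsilon}),\qquad\xi_\rho:\mathcal C_\tau(\hat M_\rho)\to\mathcal C(M_{\rho-\varepsilon}),\qquad\rho\in[2\varepsilon,1],$$
*that preserve inclusions between components of different levels and satisfy:*

*i) $A\subset T_\delta(\zeta_\rho(A))$ and $B\subset T_\delta(\xi_\rho(B))$ for all $A$ and $B$.*

*ii) $A\subset\xi_{\rho-\varepsilon}(\zeta_\rho(A))$ and $B\subset\zeta_{\rho-\varepsilon}(\xi_\rho(B))$ whenever $\rho\ge3\varepsilon$.*

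*An algorithm is consistent for $P$ if, for all $\varepsilon\in(0,1/2]$ and $\delta>0$, its tree is $(\varepsilon,\delta)$-accurate whp.*

Thus, up to small changes of the level, every true cluster is found, distinct clusters are kept apart, and no false cluster is reported. Accuracy can be checked locally.

**Lemma 4** *Assume that the following hold for all $\rho\in[2\varepsilon,1]$:*

*a) $\hat M_\rho\subset T_\delta(M_{\rho-\varepsilon})$ and $M_\rho\subset T_\delta(\hat M_{\rho-\varepsilon})$.*

*b) Points of $M_\rho$ at distance at most $\tau+2\delta$ lie in the same component of $M_{\rho-\varepsilon}$.*

*c) Points of $\hat M_\rho$ at distance at most $3\delta$ are $\tau$-connected in $\hat M_{\rho-\varepsilon}$.*

*Then the tree is $(2\varepsilon,\delta)$-accurate.*

## 3. The algorithm and its consistency

For an i.i.d. sample $D=(x_1,\dots,x_n)$ from $P$, let $K_i(r):=|\{j:\|x_j-x_i\|\le r\}|$.

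> **Algorithm 3.1** DBSCAN hierarchy with a data-dependent width
>
> **Require:** The pairwise distances of $D$, an integer $2\le k\le n$, and a rule for choosing $\tau>0$.
>
> 1. Compute $r_D:=\min\{r:\max_iK_i(r)\ge k\}$.
> 2. For $\rho\in(0,1]$, put $\hat M_\rho:=\{x_i:K_i(r_D)\ge\rho k\}$.
> 3. **Return** the tree $(\mathcal C_\tau(\hat M_\rho))_{\rho\in(0,1]}$.

The choice $\tau=2r_D$ links two points when their balls meet. This is the version of DBSCAN (Ester et al., 1996) analyzed by Wang et al. (2019).

Our analysis rests on two facts about Gaussian measures. The first shows that the distribution of $f_r(x_i)$ falls steeply near its sample maximum.

**Lemma 5** *Let $a=a_n\to0$ satisfy $L:=\log(1/a)=o(\log n)$, and put $\omega:=\sqrt{(\log n)/L}$. Then there are radii $r=r_n\to0$ such that, for all large $n$ and all $u>0$,*
$$\gamma(f_r\ge a)\ge\frac\omega n,\qquad\gamma(f_r\ge ae^u)\le\frac\omega n\,e^{-\omega u/4}.$$

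The second takes the place of a thickness assumption. It attaches nearly every point of a level set of $f_r$ to a convex set along which the sample supplies many points of nearly the same level.

**Lemma 6** *Let $b=b_n\to0$ satisfy $\log(1/b)=o((\log n)^{1/3})$, and let $\varepsilon\in(0,1)$. For all large $n$ there is a Borel set $S$ with $\gamma(S)\le2b/n$ such that, for all $r>0$ and $x\in\{f_r\ge b\}\setminus S$, the ball $B(x,r)$ meets the convex set*
$$Y_r:=\Big\{y\in X:\gamma\big(\{f_r\ge be^{-\varepsilon}\}\cap B(y,r)\big)\ge\frac{\log^2n}{n}\Big\}.$$

We can now state the main results.

**Theorem 7** *Let $k=k_n$ satisfy (1). Then the following statements are equivalent:*

*i) $\log(n/k)=o(\log n)$.*

*ii) For every $X$, every $P$ of Gaussian type on $X$, all $0<\rho'<\rho\le1$, and all $\delta>0$, we have whp*
$$\hat M_\rho\subset T_\delta(M_{\rho'})\qquad\text{and}\qquad M_\rho\subset T_\delta(\hat M_{\rho'}).$$

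*iii) For the Wiener measure on $L^2[0,1]$, we have $d(0,\hat M_{1/2})\to0$ in probability.*

*If they hold and $P$ is of Gaussian type, then $r_D\to0$ in probability. Moreover, for every $\varepsilon\in(0,1/2]$, every sufficiently small fixed $\tau>0$, and every $\delta>0$, the returned tree is $(\varepsilon,\delta)$-accurate whp.*

The observation with the smallest $k$-nearest neighbor radius belongs to $\hat M_{1/2}$. If *i)* fails, it is therefore not even a consistent estimate of the mode $0$ of Brownian motion.

**Theorem 8** *Let $k=k_n$ satisfy (1), let $\alpha\ge2$, and run Algorithm 3.1 with $\tau:=\alpha r_D$. Then the following statements are equivalent:*

*i) $\log(n/k)=o((\log n)^{1/3})$.*

*ii) The algorithm is consistent for every distribution of Gaussian type on every separable Banach space.*

*iii) The algorithm is consistent for every centered Gaussian measure with support $\ell_2$.*

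*If i) fails, there are such a Gaussian measure and a $\rho<1$ for which, for infinitely many $n$, all clusters of $\hat M_\rho$ are single points with probability at least $1/2$.*

Finally, we return to the problem of Steinwart (2011). Assume that there are $0<\rho^*<\rho^{**}\le1$ such that $M_\rho$ is connected for $\rho<\rho^*$, and has exactly two components $A_{i,\rho}\supset A_{i,\rho^{**}}$, $i=1,2$, for $\rho\in(\rho^*,\rho^{**}]$. The clusters of $P$ are $A_i^*:=\bigcup_\rho A_{i,\rho}$.

Fix $\beta\in(0,\rho^{**}-\rho^*)$. We call $B\in\mathcal C_\tau(\hat M_\rho)$ *persistent* if $\rho+\beta\le1$ and $B$ meets $\hat M_{\rho+\beta}$. Let $\rho^*(D)$ be the infimum of the levels with at least two persistent clusters.

**Corollary 9** *In this situation, assume that $P$ is of Gaussian type and that the statements of Theorem 8 hold. Then $\rho^*(D)\to\rho^*$ in probability. Moreover, let $\delta>0$ and let $\vartheta>0$ be sufficiently small. Then whp there are exactly two persistent clusters at level $\rho^*(D)+\vartheta$, and they are within Hausdorff distance $\delta$ of $A_1^*$ and $A_2^*$, respectively.*

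## 4. Discussion

Level set clustering needs neither a reference measure nor a finite dimension. The price is that each ball has to contain almost a constant fraction of the sample. The obstruction is not confined to function spaces: for a given $n$, the construction in Lemma 15 only needs dimension $O(\log n)$. Several questions remain open.

- Theorem 8 needs $\alpha\ge2$, while the original DBSCAN uses $\alpha=1$. Does the positive part hold there, too? The counterexample works for every $\alpha>0$.
- Our negative results concern Algorithm 3.1. Can hub reduction, or the removal of small clusters, make smaller $k$ admissible?
- Unlike Steinwart (2011), we assume that $h$ is continuous. Which discontinuous $h$, and which non-Gaussian dominating measures, can be allowed?

## References

S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh, and L. Wasserman. Cluster trees on manifolds. *NIPS*, 2013.

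V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

Y.-C. Chen. Generalized cluster trees and singular measures. *Ann. Statist.*, 47, 2019.

M. Ciollaro, C. R. Genovese, and D. Wang. Nonparametric clustering of functional data using pseudo-densities. *Electron. J. Stat.*, 10, 2016.

M. Dashti, K. J. H. Law, A. M. Stuart, and J. Voss. MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems*, 29, 2013.

A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *Ann. Statist.*, 38, 2010.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.

J. Eldridge, M. Belkin, and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *COLT*, 2015.

M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD*, 1996.

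F. Ferraty, N. Kudraszow, and P. Vieu. Nonparametric estimation of a surrogate density function in infinite-dimensional spaces. *J. Nonparametr. Stat.*, 24, 2012.

T. Gasser, P. Hall, and B. Presnell. Nonparametric estimation of the mode of a distribution of random curves. *J. R. Stat. Soc. B*, 60, 1998.

J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

H. Jiang. Density level set estimation on manifolds with DBSCAN. *ICML*, 2017.

B. P. Kent, A. Rinaldo, and T. Verstynen. DeBaCl: a Python package for interactive density-based clustering. arXiv:1307.8136, 2013.

H. Lambley. Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. *Inverse Problems*, 39, 2023.

W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19, 2001.

B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

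D. Morozov, K. Beketayev, and G. Weber. Interleaving distance between merge trees. *TopoInVis*, 2013.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.*, 11, 2010.

A. Rinaldo and L. Wasserman. Generalized density clustering. *Ann. Statist.*, 38, 2010.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.

B. K. Sriperumbudur and I. Steinwart. Consistency and rates for clustering with DBSCAN. *AISTATS*, 2012.

I. Steinwart. Adaptive density level set clustering. *COLT*, 2011.

I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.*, 43, 2015.

I. Steinwart, B. K. Sriperumbudur, and P. Thomann. Adaptive clustering using kernel density estimators. *J. Mach. Learn. Res.*, 24, 2023.

D. Wang, X. Lu, and A. Rinaldo. DBSCAN: optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20, 2019.

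## Appendix A. Proofs related to level sets and cluster trees

**Proof of Lemma 2** *i).* It is known that $f_r(x)/f_r(0)\to e^{-I(x)}$ for all $x\in X$, see Lambley (2023, Equation (2.6) and Corollary 3.3). By continuity, $p_r(x)/f_r(x)\to h(x)$.

*ii).* The open set $\{h>0\}$ meets $H$, so $g^*>0$. The growth condition gives $g\le Ce^{-I/2}$ for some $C$. Since the sets $H_R$ are compact, $g$ is upper semi-continuous with compact level sets, and it attains its supremum.

*iii).* The function $h$ is positive on the compact set $M_{2\varepsilon}$. Hence there is an $\eta>0$ with $h\ge(1-\varepsilon)h(z)$ on $B(z,\eta)$ for all $z\in M_{2\varepsilon}$. Let $z,z'\in M_\rho$ with $\|z-z'\|\le\eta$ and, say, $I(z')\le I(z)$. Since $I$ is convex, we have $g\ge(1-\varepsilon)g(z)$ on the segment from $z$ to $z'$. ■

**Proof of Lemma 4** Let $\rho\in[4\varepsilon,1]$ and $A\in\mathcal C(M_\rho)$. Put $A':=\hat M_{\rho-\varepsilon}\cap T_\delta(A)$. By *a)*, we have $A\subset T_\delta(A')$. The connected set $A$ is $\delta$-connected, and thus $A'$ is $3\delta$-connected. By *c)*, $A'$ lies in one element of $\mathcal C_\tau(\hat M_{\rho-2\varepsilon})$, which we call $\zeta_\rho(A)$.

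Likewise, for $B\in\mathcal C_\tau(\hat M_\rho)$, the set $B':=M_{\rho-\varepsilon}\cap T_\delta(B)$ is $(\tau+2\delta)$-connected and satisfies $B\subset T_\delta(B')$. By *b)*, it lies in one component $\xi_\rho(B)$ of $M_{\rho-2\varepsilon}$.

Both constructions preserve inclusions and satisfy *i)* of Definition 3. For $\rho\ge6\varepsilon$ we further have $A\subset M_{\rho-3\varepsilon}\cap T_\delta(\zeta_\rho(A))\subset\xi_{\rho-2\varepsilon}(\zeta_\rho(A))$. The same argument applies to $B$. ■

## Appendix B. Proofs related to the estimation of level sets

From now on we write $t:=\log n$, and inequalities involving $n$ are asserted for all sufficiently large $n$. Recall that $\log\Phi$ is concave and that
$$|s|\le(\log\Phi)'(s)\le|s|+1\quad(s\le0),\qquad\Phi^{-1}(q)\ge-\sqrt{2\log(1/q)}. \tag{2}$$
The two sides of the last inequality are asymptotically equivalent for $q\to0$.

**Proof of Lemma 5** Let $r:=\inf\{r'>0:\gamma(f_{r'}\ge a)\ge\omega/n\}$. Then $r>0$, because $\sup_xf_{r'}(x)\to0$ for $r'\to0$. Moreover, $r\to0$, because $\gamma(f_{r'}\ge a)\to1$ for each fixed $r'$. Continuity in the radius gives
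$$\gamma(f_r\ge a)\ge\omega/n\ge\gamma(f_r>a). \tag{3}$$
For $A:=\{f_r\ge a\}$, Fubini's theorem shows
$$a\gamma(A)\le\int\gamma(A\cap B(y,r))\,d\gamma(y)\le\gamma(A)\gamma(f_r\ge n^{-2})+n^{-2}.$$
Since $\gamma(A)\ge1/n$, we obtain $\gamma(f_r\ge n^{-2})\ge a-1/n\ge a/2$.

By the concavity of $\Phi^{-1}\circ f_r$ and (G3), the function $\Psi(s):=\Phi^{-1}(\gamma(f_r\ge\Phi(s)))$ is concave, with values in $[-\infty,\infty)$. Put
$$s_1:=\Phi^{-1}(n^{-2}),\qquad s_0:=\Phi^{-1}(a),\qquad v:=\Phi^{-1}(\omega/n).$$
By (2), we have $0<s_0-s_1\le2\sqrt t$, $\Psi(s_1)\ge-\sqrt{2L+2}$, and $v\sim-\sqrt{2t}$. Hence $\Psi(s_1)-v\ge\sqrt t$. By (3), $\Psi\le v$ on $(s_0,\infty)$. Concavity therefore yields
$$\Psi(s)\le v-(s-s_0)/2,\qquad s>s_0.$$

We may assume $ae^u<1$ and choose $s$ with $\Phi(s)=ae^u$. Then (2) gives $u\le2\sqrt L\,(s-s_0)$. Using (2) once more, we conclude that
$$\log\gamma(f_r\ge ae^u)\le\log\Phi(v)-|v|\,\frac{s-s_0}2\le\log\frac\omega n-\frac{\omega u}4.\qquad■$$

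The next lemma is a form of the Gaussian Brunn–Minkowski inequality, cf. Maurey (1991).

**Lemma 10** *If $R>0$ and $d(x-y,H_R)>2r$, then $f_r(\frac{x+y}2)\ge e^{R^2/8}\sqrt{f_r(x)f_r(y)}$.*

**Proof of Lemma 10** Let $\varphi\ne0$ separate $B(x-y,2r)$ from $H_R$, normalized by $|z_\varphi|_H=R/2$. Then
$$\inf_{B(x,r)}\varphi-\sup_{B(y,r)}\varphi\ge\sup_{H_R}\varphi=R^2/2.$$
By (G1), we get $f_r(x-z_\varphi)f_r(y+z_\varphi)\ge e^{R^2/4}f_r(x)f_r(y)$. The assertion follows from log-concavity. ■

**Lemma 11** *Let $P$ be of Gaussian type, let $a$ and $r$ be as in Lemma 5, and let $0<\beta'<\beta$ and $\delta>0$. Then:*

*i) $nP\big(\{p_r\ge\beta a\}\setminus T_\delta(\{g\ge\beta'\})\big)\to0$.*

*ii) If $g(z)\ge\beta$, then $nP\big(B(z,\delta)\cap\{p_r\ge\beta'a\}\big)\to\infty$.*

**Proof of Lemma 11** For fixed $\eta>0$ put $E_\eta:=\{f_r\ge a\}\cap B(0,\eta)$. By (G4),
$$n\gamma(E_\eta)\ge\omega f_\eta(0)\to\infty. \tag{4}$$

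*ii).* Since $g$ is continuous on $(H,|\cdot|_H)$, there is a $\varphi$ with $\|z_\varphi-z\|\le\delta/2$ and $g(z_\varphi)>\beta'$. By (G1),
$$P(A+z_\varphi)=\int_Ah(x+z_\varphi)e^{-\varphi(x)-I(z_\varphi)}\,d\gamma(x).$$
The integrand is continuous and equals $g(z_\varphi)$ at $0$. Hence there is an $\eta\le\delta/2$ such that $P(A+z_\varphi)\ge\beta'\gamma(A)$ for all Borel sets $A\subset B(0,2\eta)$. For $r\le\eta$, applying this to balls shows $p_r\ge\beta'a$ on $E_\eta+z_\varphi$. Applying it to $E_\eta$ and using (4) gives the assertion.

*i).* By the growth condition, there is an integer $R_0\ge1$ such that $h\le\beta e^{R^2/8}$ on $T_2(H_{R+1})$ for all $R\ge R_0$.

We first treat the points near $H_{R_0}$. Consider the compact set
$$Q:=\{z\in H_{R_0}:d(z,\{g\ge\beta'\})\ge\delta/2\}.$$
For $z\in Q$ we have $h(z)<\beta'e^{I(z)}$ and $I(z)=\sup_\varphi(\varphi(z)-I(z_\varphi))$. Thus there are $\varphi$ and $s_z>0$ with $h\le\beta'\exp(\varphi-I(z_\varphi))$ on $B(z,3s_z)$. By (G1), $P(A)\le\beta'\gamma(A-z_\varphi)$ for all Borel subsets $A$ of this ball. For $r\le s_z$, this gives $p_r(x)\le\beta'f_r(x-z_\varphi)$ on $B(z,2s_z)$. Lemma 5 then yields
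$$nP\big(\{p_r\ge\beta a\}\cap B(z,2s_z)\big)\le\beta'n\,\gamma(f_r\ge a\beta/\beta')\to0.$$
Cover $Q$ by finitely many balls $B(z,s_z)$, and let $s$ be the minimum of their radii, $\delta/2$, and $1$. Then the balls $B(z,2s_z)$ cover $T_s(H_{R_0})\setminus T_\delta(\{g\ge\beta'\})$.

Since $H$ is dense, it remains to treat the sets
$$A_R:=\{p_r\ge\beta a\}\cap T_s(H_{R+1})\setminus T_s(H_R),\qquad R=R_0,R_0+1,\dots$$
Let $r\le s/4$. On $A_R$ we have $f_r\ge ae^{-R^2/8}$. For $x\in A_R$ and $y\in E_{s/2}$ we have $d(x-y,H_R)>2r$, so Lemma 10 gives $f_r(\frac{x+y}2)\ge ae^{R^2/16}$. Now (G2) and Lemma 5 show
$$\gamma(A_R)\gamma(E_{s/2})\le(\omega/n)^2e^{-\omega R^2/32}.$$
By (4), it follows that $nP(A_R)\le\beta\omega^2\exp(R^2/8-\omega R^2/32)$ for all $R\ge R_0$. The sum over $R$ tends to zero, since $\omega\to\infty$. ■

**Proof of Theorem 7, sufficiency** Assume *i)*. Conditioning on $x_i$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality, we find that whp
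$$\max_i\sup_{r>0}|K_i(r)-np_r(x_i)|\le n^{2/3}=o(k). \tag{5}$$
Choose $\varepsilon>0$ with $\rho e^{-3\varepsilon}\ge\rho'$. Put $a^\pm:=e^{\pm\varepsilon}k/(ng^*)$, and let $r^\pm$ be the corresponding radii of Lemma 5.

Part *i)* of Lemma 11, applied with $g^*<\beta'<\beta=e^{\varepsilon/2}g^*$, shows that $\max_inp_{r^-}(x_i)<e^{-\varepsilon/2}k$ whp. Part *ii)*, applied at a maximizer of $g$, shows that $\max_inp_{r^+}(x_i)\ge e^{\varepsilon/2}k$ whp. By (5), we obtain $r^-\le r_D\le r^+$ whp. In particular, $r_D\to0$ in probability.

Whp, every $x_i\in\hat M_\rho$ therefore satisfies $p_{r^+}(x_i)\ge e^{-\varepsilon}\rho k/n=e^{-2\varepsilon}\rho g^*a^+$. Part *i)* of Lemma 11 now gives the first inclusion.

For the second, take a finite $\delta/2$-net of $M_\rho$. By part *ii)*, whp each net point is within $\delta/2$ of some $x_i$ with $p_{r^-}(x_i)\ge e^{-\varepsilon}\rho g^*a^-=e^{-2\varepsilon}\rho k/n$. By (5), these $x_i$ belong to $\hat M_{\rho'}$. This proves *ii)*. Clearly, *ii)* implies *iii)*, since $0\in M_1$.

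For the last assertion, fix a new $\varepsilon>0$. We apply *ii)* to consecutive multiples of $\varepsilon/2$ and use monotonicity in $\rho$. This shows that *a)* of Lemma 4 holds whp for each $\delta>0$. If $\tau\le\eta/2$, with $\eta$ from Lemma 2, and $\delta\le\tau/3$, then *b)* and *c)* hold as well. So the tree is $(2\varepsilon,\delta)$-accurate whp, and this remains true for larger $\delta$. ■

## Appendix C. Proofs related to the connectivity of the estimates

**Proof of Lemma 6** The sets $Y_r$ are convex by (G2), and they increase with $r$. Put $L:=\log(1/b)$, $\theta:=b^2/n$, and
$$\varrho(x):=\min\{r:f_r(x)\ge b\},\qquad G_r(y):=\gamma(\{f_r\ge b\}\cap B(y,r)).$$
The function $\varrho$ is $1$-Lipschitz, and $G$ is jointly measurable. Consider the Borel set
$$\Gamma:=\{(x,y):\|x-y\|\le\varrho(x),\ G_{\varrho(x)}(y)<\theta\}.$$
For fixed $y$, the section of $\Gamma$ lies in the union of the sets $\{f_r\ge b\}\cap B(y,r)$ over all $r$ with $G_r(y)<\theta$. This union is increasing, so its measure is at most $\theta$. By Fubini's theorem, the set
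$$S:=\{x:\gamma(\{y:(x,y)\in\Gamma\})>b/2\}$$
satisfies $\gamma(S)\le2\theta/b=2b/n$.

Let $x\notin S$. By monotonicity, it suffices to consider $r=\varrho(x)$. The set $W:=B(x,r)\cap\{G_r\ge\theta\}$ is convex by (G2). It satisfies $\gamma(W)\ge b/2$, and $f_r\ge\theta\ge n^{-2}$ on $W$. Pick $y\in W$ and put $A:=\{f_r\ge b\}\cap B(y,r)$, so that $\gamma(A)\ge\theta$. Define
$$\lambda:=\frac{\varepsilon}{4\sqrt{tL}},\qquad y':=(1-\lambda)y+\lambda x\in B(x,r).$$
We show that $y'\in Y_r$.

The set $(1-\lambda)A+\lambda W$ lies in $B(y',r)$. On this set, concavity and (2) give
$$\Phi^{-1}\circ f_r\ge(1-\lambda)\Phi^{-1}(b)-2\lambda\sqrt t\ge\Phi^{-1}(b)-\frac{\varepsilon}{2\sqrt L}.$$
Between the last value and $\Phi^{-1}(b)$ we have $(\log\Phi)'\le2\sqrt L$. Consequently,
$$(1-\lambda)A+\lambda W\subset C:=\{f_r\ge be^{-\varepsilon}\}\cap B(y',r).$$
With $v:=\Phi^{-1}(\theta)\sim-\sqrt{2t}$, inequality (G3) yields
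$$\Phi^{-1}(\gamma(C))\ge v+\lambda\big(|v|-\sqrt{2L+2}\big)\ge v+\lambda\sqrt t.$$
Since $(\log\Phi)'\ge\sqrt t$ on $[v,v+\lambda\sqrt t]$, we arrive at
$$\gamma(C)\ge\theta e^{\lambda t}=\frac1n\exp\Big(\frac\varepsilon4\sqrt{t/L}-2L\Big).$$
As $L=o(t^{1/3})$, the exponent is at least $\varepsilon t^{1/3}/8$. Hence $\gamma(C)\ge t^2/n$. ■

We also need a standard covering bound.

**Lemma 12** *Let $J_1,\dots,J_m$ be i.i.d. closed, possibly empty, subintervals of $[0,1]$ with $\Pr(s\in J_1)\ge q$ for all $s\in[0,1]$. Then they fail to cover $[0,1]$ with probability at most $(m+1)(1-q)^{m-1}$.*

**Proof of Lemma 12** If they fail, the infimum $s_0<1$ of the uncovered set is either $0$ or the right endpoint of some $J_i$. Moreover, no $J_j$ contains a right neighborhood of $s_0$. For fixed $s_0$, letting $s\searrow s_0$ shows that each $J_j$ contains such a neighborhood with probability at least $q$. Condition on $J_i$ and sum over the $m+1$ possibilities. ■

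**Lemma 13** *Let $P$ be of Gaussian type, $k/n\to0$, and $\log(n/k)=o(t^{1/3})$. For all $0<\rho'<\rho\le1$ there is an $\eta>0$ such that, whp, any two points of $\hat M_\rho$ at distance at most $\eta$ are $2r_D$-connected in $\hat M_{\rho'}$.*

**Proof of Lemma 13** Choose $\varepsilon\in(0,1)$ with $\rho e^{-5\varepsilon}\ge\rho'$. By compactness, there is an $\eta>0$ such that $e^{-\varepsilon}\le h/h(z)\le e^\varepsilon$ on $B(z,6\eta)$ for all $z\in M_{\rho'}$.

By Appendix B, whp we have (5), $r_D\le\eta$, and $\hat M_\rho\subset T_\eta(M_{\rho'})$. Every pair in question then lies in $B(z,3\eta)$ for some $z$ from a fixed finite $\eta$-net of $M_{\rho'}$. We may thus fix $z$. Put
$$b:=\frac{e^{-2\varepsilon}\rho k}{n\,h(z)},$$
and take $S$, $Y_r$, and $\varrho$ from Lemma 6 and its proof. Since $nP(S\cap B(z,3\eta))\le2e^\varepsilon h(z)b\to0$, whp no sample point lies in $S\cap B(z,3\eta)$.

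Now condition on two sample points $x_i,x_j\in B(z,3\eta)\setminus S$ for which $r_{ij}:=\max\{\varrho(x_i),\varrho(x_j)\}\le\eta$. By Lemma 6, $Y_{r_{ij}}$ contains a segment from $B(x_i,r_{ij})$ to $B(x_j,r_{ij})$. This segment lies in $B(z,4\eta)$. Put
$$U_{ij}:=\{f_{r_{ij}}\ge be^{-\varepsilon}\}\cap B(z,5\eta).$$
Every point $w$ of the segment satisfies $P(U_{ij}\cap B(w,r_{ij}))\ge q:=e^{-\varepsilon}h(z)t^2/n$. By Lemma 12, the balls of radius $r_{ij}$ around the other sample points in $U_{ij}$ cover the segment, except with probability at most $n(1-q)^{n-3}$. If they cover it, then $x_i$ and $x_j$ are $2r_{ij}$-connected in $D\cap U_{ij}$. Since $n^3(1-q)^{n-3}\to0$, whp this holds for all such pairs simultaneously.

On these events, let $x_i,x_j\in\hat M_\rho\cap B(z,3\eta)$. By (5), both points satisfy $p_{r_D}\ge e^{-\varepsilon}\rho k/n$, and thus $f_{r_D}\ge b$. Hence $r_{ij}\le r_D\le\eta$, and the two points are $2r_D$-connected in $D\cap U_{ij}$. Finally, on $U_{ij}$ we have
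$$p_{r_D}\ge e^{-2\varepsilon}h(z)b=e^{-4\varepsilon}\rho k/n,$$
so (5) gives $D\cap U_{ij}\subset\hat M_{\rho'}$. ■

**Proof of Theorem 8, sufficiency** Assume *i)* and fix $\varepsilon>0$. By Appendix B, condition *a)* of Lemma 4 holds whp for every $\delta>0$. Since $\tau=\alpha r_D\to0$ in probability, Lemma 2 gives *b)* whp for small $\delta$. Lemma 13, applied to consecutive multiples of $\varepsilon/2$, gives *c)* whp for small $\delta$. Lemma 4 now proves *ii)*, and *iii)* is a special case. ■

**Proof of Corollary 9** Suppose that the tree is $(\varepsilon,\delta/2)$-accurate, where $3\varepsilon<\min\{\beta,\rho^*,\rho^{**}-\rho^*-\beta\}$.

A persistent cluster $B$ at level $\rho$ contains a cluster $B_0$ at level $\rho+3\varepsilon$. It therefore contains $\zeta_{\rho+2\varepsilon}(A)$ for $A:=\xi_{\rho+3\varepsilon}(B_0)$. Hence there are at most $|\mathcal C(M_{\rho+2\varepsilon})|$ persistent clusters at level $\rho$. This gives $\rho^*(D)\ge\rho^*-2\varepsilon$.

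Now let $\rho\in(\rho^*+\varepsilon,\rho^{**}-\beta-\varepsilon]$ and $B_i:=\zeta_{\rho+\varepsilon}(A_{i,\rho+\varepsilon})$. These two clusters are distinct, since $\xi_\rho(B_i)=A_{i,\rho-\varepsilon}$. They are persistent, since $B_i\supset\zeta_{\rho^{**}}(A_{i,\rho^{**}})$. By the previous paragraph, there are no other persistent clusters. Thus $\rho^*(D)\le\rho^*+\varepsilon$. Moreover,
$$A_{i,\rho+\varepsilon}\subset T_{\delta/2}(B_i),\qquad B_i\subset T_{\delta/2}(A_i^*).$$
Since $A_i^*\subset M_{\rho^*}$ is totally bounded, we have $A_i^*\subset T_{\delta/2}(A_{i,\rho^*+2\vartheta})$ for all small $\vartheta$. For such $\vartheta$, it remains to choose $\varepsilon<\vartheta/3$ and $\rho:=\rho^*(D)+\vartheta$. ■

## Appendix D. Proofs related to small numbers of neighbors

In this appendix, $P=\gamma$ is a Gaussian measure on a Hilbert space, and $|\cdot|$ is the Euclidean norm. Let $N:=\lceil26t\rceil$, let $Z$ be standard normal in $\mathbb R^N$, and put $\mu(z):=\sqrt{|z|^2+N}$. The variable $|z-Z|$ has variance at most $1$, so its mean lies in $[\mu(z)-1,\mu(z)]$. Gaussian concentration thus gives, for $y\ge0$,
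$$\Pr(|z-Z|\le\mu(z)-1-y)\le e^{-y^2/2},\qquad\Pr(|z-Z|\ge\mu(z)+y)\le e^{-y^2/2}. \tag{6}$$
In particular,
$$\Pr(|Z|\le3\sqrt t)\le n^{-2}. \tag{7}$$

**Lemma 14** *Let $k$ satisfy (1), fix $u>0$, and put $b:=e^uk/n$. Let $\gamma$ and $r$, both of which may depend on $n$, satisfy $\gamma(f_r\ge b)\ge1/n$. Then, for large $n$, with probability at least $0.6$,*
$$\max_iK_i(r)\ge k\qquad\text{and}\qquad\{x_i:K_i(r)\ge e^{-u}k\}\subset\{f_r\ge be^{-3u}\}.$$
*In this case, $r_D\le r$ and $\hat M_{e^{-u}}\subset\{x_i:K_i(r)\ge e^{-u}k\}$.*

**Proof of Lemma 14** With probability at least $1-1/e$, some $x_i$ satisfies $f_r(x_i)\ge b$. Given $x_i$, the variable $K_i(r)-1$ is binomial with parameters $n-1$ and $f_r(x_i)$. We apply Chernoff's bound and use $k/t\to\infty$. Whp, for all $i$, $f_r(x_i)\ge e^uk/n$ implies $K_i(r)\ge k$, while $f_r(x_i)<e^{-2u}k/n$ implies $K_i(r)<e^{-u}k$. ■

**Proof of Theorem 7, necessity** Let $\gamma$ be the Wiener measure on $L^2[0,1]$. We use the Karhunen–Loève expansion $x=\sum_j\sqrt{\lambda_j}Z_j(x)e_j$, where $\lambda_j=\pi^{-2}(j-1/2)^{-2}$. We also use the classical asymptotics
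$$\psi(r):=-\log f_r(0)\sim\frac1{8r^2},\qquad r\to0, \tag{8}$$
see Li and Shao (2001).

If *i)* fails, there is a $c>0$ with $b:=2k/n\le n^{-c}$ along a subsequence, to which we restrict. Below, all $c_i$ are positive constants depending only on $c$. As in (3), choose $r\to0$ with
$$\gamma(f_r\ge b)\ge1/n\ge\gamma(f_r>b).$$
Then $f_r(0)\ge b$, so $\psi(r)\le t$. We also have $f_{r/2}(0)\le b$, since otherwise $f_r>b$ on $B(0,r/2)$, a set of measure larger than $1/n$. Thus $\psi(r/2)\ge ct$, and (8) gives $r^2\asymp1/t$.

*Step 1: $f_r(0)$ is much larger than $b$.* By (7), there is an $x$ with $f_r(x)\ge b$ and $\sum_{N<j\le2N}Z_j(x)^2\ge9t$. Let $w$ be its projection onto the span of $e_{N+1},\dots,e_{2N}$. The reflection in this span preserves $f_r$, so log-concavity gives $f_r(w)\ge b$. Moreover, $\|w\|^2\ge9t\lambda_{2N}\ge c_1r^2$.

Every $y\in B(w,r)$ satisfies
$$\|y\|^2\le r^2-\|w\|^2/2\qquad\text{or}\qquad\langle y,w\rangle\ge\|w\|^2/4.$$
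By (8), the points of the first kind have measure at most $e^{-c_2t}f_r(0)$. For those of the second kind we use $\varphi:=\langle\cdot,w\rangle/(4\lambda_N)$. It satisfies $I(z_\varphi)\le\|w\|^2/(32\lambda_N)$, and at these points $\varphi\ge\|w\|^2/(16\lambda_N)$. By (G1), their measure is at most
$$\exp\Big(-\frac{\|w\|^2}{32\lambda_N}\Big)f_r(w-z_\varphi)\le e^{-c_3t}f_r(0).$$
Hence $f_r(0)\ge be^{2c_4t}$.

*Step 2: there are few hubs.* By (8), there is a $c_5\in(0,1)$ with $f_{(1-c_5)r}(0)\ge be^{c_4t}$. So $f_r\ge be^{c_4t}$ on $B(0,c_5r)$, and this ball has measure at least $e^{-c_6t}$. For fixed $u>0$ and $\lambda:=u/(c_4t)$, log-concavity gives
$$(1-\lambda)\{f_r\ge be^{-u}\}+\lambda B(0,c_5r)\subset\{f_r>b\}.$$
By (G2), we obtain $\gamma(f_r\ge be^{-u})\le e^{uc_6/c_4}/n$. In particular, $\gamma(f_r\ge b/(8e))\le c_7/n$.

*Step 3: the hubs miss the mode.* For $\eta\in(0,1/3]$ put $A:=\{f_r\ge b/8\}\cap\{|Z_1|\le\eta\}$. By (G1), translating a Borel subset of $\{|Z_1|\le1/2\}$ by $s\sqrt{\lambda_1}e_1$, $s\in[0,1]$, reduces its measure by at most a factor $e$. We apply this to $A$ and to the balls of radius $r$ around its points.

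For $s\in3\eta\mathbb Z\cap[0,1]$ we obtain at least $1/(3\eta)$ disjoint translates of $A$. They lie in $\{f_r\ge b/(8e)\}$, and each has measure at least $\gamma(A)/e$. Therefore $n\gamma(A)\le3e\eta c_7\le0.1$ for a small fixed $\eta$. By Lemma 14 with $u=\log2$, we have $\hat M_{1/2}\subset\{|Z_1|>\eta\}$ with probability at least $1/2$. Then $d(0,\hat M_{1/2})>\eta\sqrt{\lambda_1}$, so *iii)* fails. ■

The counterexample for Theorem 8 is assembled from the following blocks.

**Lemma 15** *Let $\nu$ be a non-degenerate centered Gaussian measure on $\mathbb R^m$. Let $\ell=\ell_n$ and $b=b_n$ satisfy $t^{1/4}\le\ell\le t/16$ and $0<b\le e^{-3\ell}$, and put $r:=(be^{2\ell})^{1/m}$. Then there are $s=s_n>0$ such that $\gamma:=\nu\otimes\mathcal N(0,s^2\mathrm{Id}_N)$ satisfies, for each fixed $u>0$ and all large $n$,*
$$Ns^2\le3r^2,\qquad\gamma(f_r\ge b)\ge\frac1n,\qquad\gamma(f_r\ge be^{-u})\le\frac3n\exp\big(216u\sqrt{t/\ell}\big).$$

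**Proof of Lemma 15** Let $V\sim\nu$ be independent of $Z$. The value of $f_r$ at $(v,sz)$ is
$$F_s(v,z):=\Pr\big(|v-V|^2+s^2|z-Z|^2\le r^2\big).$$
It is continuous and non-increasing in $s$. Fix a centered ball $\Xi\subset\mathbb R^m$ with $\nu(\Xi)\ge1/2$. There are $c,C>0$ such that $\nu(B(v,y))\le Cy^m$ for all $v$ and $y$, and $\nu(B(v,y))\ge cy^m$ for $v\in\Xi$ and $y\le1$. Note that $r^m\le e^{-\ell}\to0$.

For $s=r/t$, $v\in\Xi$, and $|z|\le t/4$, we have $F_s(v,z)\ge\frac c2(r/2)^m>b$. On the other hand, if $r/s\le3\sqrt t$, then (7) gives $F_s\le F_s(0,0)\le Cr^mn^{-2}<b$. Hence
$$s:=\sup\{s':\Pr(F_{s'}(V,Z)\ge b)\ge1/n\}$$
lies in $[r/t,\,r/(3\sqrt t)]$. Since $N\le27t$, we get $Ns^2\le3r^2$. As in (3), we have $\gamma(f_r\ge b)\ge1/n\ge\gamma(f_r>b)$.

Now let $v\in\Xi$, $|z|\ge3\sqrt t$, and $F_s(v,z)\ge be^{-u}$. Then
$$\Pr(|z-Z|\le r/s)\ge\frac{be^{-u}}{Cr^m}>e^{-3\ell},$$
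so (6) gives $r/s\ge\mu(z)-1-\sqrt{6\ell}$. Put $\vartheta:=4\sqrt{\ell/t}\le1$ and $z':=(1-\vartheta)z$. Since $|z|^2/\mu(z)$ increases with $|z|$,
$$\mu(z)-\mu(z')\ge\frac{\vartheta|z|^2}{2\mu(z)}\ge\frac34\vartheta\sqrt t=3\sqrt\ell.$$
Thus $r/s\ge\mu(z')+3$. By (6), we have $|z'-Z|\le r/s-1$ with probability at least $1/2$. On this event, $r^2-s^2|z'-Z|^2\ge rs\ge r^2/t$. Consequently,
$$F_s(v,z')\ge\tfrac c2\,r^mt^{-m/2}\ge be^\ell.$$
Log-concavity, with weight $u/\ell$ on $(v,z')$, now gives $F_s(v,(1-u\vartheta/\ell)z)>b$.

The contraction $z\mapsto(1-u\vartheta/\ell)z$ multiplies the standard Gaussian measure of a set by at least
$$(1-u\vartheta/\ell)^N\ge\exp\big(-216u\sqrt{t/\ell}\big).$$
Together with (7), this shows
$$\gamma\big(\{f_r\ge be^{-u}\}\cap(\Xi\times\mathbb R^N)\big)\le n^{-1}\exp\big(216u\sqrt{t/\ell}\big)+n^{-2}.$$
The assertion follows from (G4) and $\nu(\Xi)\ge1/2$. ■

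**Proof of Theorem 8, necessity** Assume that *i)* fails, and put $\ell:=\min\{\frac14\log(n/k),\,t/16\}$. Then there is a fixed $u>0$ with $3456u\le\sqrt{\ell^3/t}$ along a subsequence, to which we restrict. Put $b:=e^uk/n$, so that $b\le e^{-3\ell}$.

*Step 1: one block.* Fix $\nu$ and apply Lemma 15. Let $E:=\{z:F_s(0,z)\ge be^{-3u}\}$. By symmetry and log-concavity, $F_s(v,z)\le F_s(0,z)$. Hence $\{f_r\ge be^{-3u}\}\subset\mathbb R^m\times sE$.

Since $\nu$ has a continuous positive density and $r\to0$, there is a fixed neighborhood $U$ of $0$ such that $F_s(v,z)\ge e^{-u}F_s(0,z)$ for all $v\in U$ and all $z$. Therefore
$$\nu(U)\Pr(Z\in E)\le\gamma(f_r\ge be^{-4u})\le\frac3n\exp\big(864u\sqrt{t/\ell}\big).$$
The expected number of pairs of sample points in $\{f_r\ge be^{-3u}\}$ at distance at most $\alpha r$ is thus bounded by
$$n^2\Pr(Z\in E)^2\,C(\alpha r)^m\le C'\exp\big(1728u\sqrt{t/\ell}-\ell\big)\le C'e^{-\ell/2}\to0,$$
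where $C'$ does not depend on $n$.

Let $\mathcal E(n,r)$ be the event that $\max_iK_i(r)\ge k$ and that no two sample points with $K_i(r)\ge e^{-u}k$ are within distance $\alpha r$. By Lemma 14, it has probability at least $0.55$ for large $n$. On this event, all $\alpha r_D$-connected components of $\hat M_{e^{-u}}$ are single points.

*Step 2: infinitely many blocks.* We start with $\nu_0:=\mathcal N(0,1)$. Given $\nu_{j-1}$, Step 1 provides $n_j>n_{j-1}$, a radius $r_j$, and a measure $\nu_j=\nu_{j-1}\otimes\mathcal N(0,s_j^2\mathrm{Id}_{N_j})$ under which $\mathcal E(n_j,r_j)$ has probability at least $0.55$.

This event is determined by comparing finitely many distances with $r_j$ and $\alpha r_j$, and ties have probability zero. Hence there is an $\epsilon_j>0$ such that its probability is at least $1/2$ under $\nu_j\otimes\nu'$, whenever $\nu'$ is a measure on $\ell_2$ with $\int\|x\|^2d\nu'\le\epsilon_j$. For fixed $\nu_{j-1}$ we have $Ns^2\le3r^2\to0$. We can therefore choose $n_j$ so large that
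$$N_js_j^2\le2^{-j}\min\{1,\epsilon_1,\dots,\epsilon_{j-1}\}.$$

The product of $\nu_0$ and all blocks is a centered Gaussian measure with support $\ell_2$, under which every $\mathcal E(n_j,r_j)$ has probability at least $1/2$. This proves the last assertion of the theorem with $\rho=e^{-u}$.

For this measure, each $M_{\rho'}$ with $\rho'<1$ is a Cameron–Martin ball, which is connected and has positive diameter. Choose $\rho'\in(e^{-u},1)$, $\varepsilon\le\min\{\rho'-e^{-u},\rho'/2\}$, and $\delta<\frac12\operatorname{diam}M_{\rho'}$. On $\mathcal E(n_j,r_j)$, condition *i)* of Definition 3 cannot hold for $A=M_{\rho'}$. Hence *iii)* fails. ■
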